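# A SHORT PROOF OF STRONG CONSISTENCY FOR THE FRACTIONAL DRIFT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the theorem of Tudor and Viens on the maximum likelihood estimator (MLE) of $\theta$ in $dX_t=\theta b(X_t)\,dt+dB^H_t$, where $B^H$ is a fractional Brownian motion with known Hurst parameter $H\in(0,1)$ and $X$ is observed continuously. If $b$ is Lipschitz and satisfies their small-ball condition, the MLE is strongly consistent. The proof consists of one stopped change of measure and one application of Fubini's theorem, and it is the same for all $H$. A further elementary argument shows that the small-ball condition can be dropped: it is enough that $b$ be Lipschitz and not identically zero.

**1. Introduction.** Fractional Brownian motion (fBm) is a standard model for noise with correlated increments, and estimating the drift of a system driven by it is a basic statistical problem; see [1] for a recent survey. We consider the equation

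$$(1)\qquad X_t=\theta\int_0^t b(X_s)\,ds+B_t,\qquad t\ge 0,$$

where $B=B^H$ is an fBm with known Hurst parameter $H\in(0,1)$, $b$ is a known Lipschitz function, and $\theta\in\mathbb R$ is to be estimated from the path of $X$. The error of the MLE is a martingale divided by its bracket $I_t$, the observed information. Strong consistency therefore comes down to proving that $I_\infty=\infty$ almost surely.

For $b(x)=x$ and $H>1/2$, Kleptsyna and Le Breton [7] obtained this from an explicit Laplace transform. For $H=1/2$, Mishura [11] proved it for every nonzero drift, under local integrability assumptions, using the theory of one-dimensional diffusions. The general criterion in [8], Proposition 1, takes the divergence as a hypothesis. Nonlinear equations have also been studied in the ergodic regime, for instance in [4] (least squares) and [10] (local asymptotic normality).

The closest work is that of Tudor and Viens [17], whose main theorem (Theorems 2 and 3 there) gives strong consistency for nonlinear $b$ under a small-ball condition (C), recalled in Section 4. Their argument, the only one we know of, bounds the integrand of $I_t$ from below along a polynomial sequence of times by the Borel–Cantelli lemma. It extends this bound to short intervals through supremum and modulus-of-continuity estimates, and then balances the exponents. The cases $H<1/2$ and $H>1/2$ require separate estimates. The argument also replaces $X$ by an fBm on the grounds that the two laws are equivalent. That step needs a different justification, because on the infinite horizon the laws can be mutually singular (Section 5).

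For every $H\in(0,1)$, every $\theta\in\mathbb R$ and every Lipschitz $b$, we obtain the following:

- a short proof of strong consistency under (C), which covers both theorems of [17] (Theorem 1);
- strong consistency with (C) replaced by $b\not\equiv0$ (Theorem 2), a statement we have not found in the literature for $H\ne1/2$.

The idea is to stop the Girsanov transformation when the information reaches a level $m$. Novikov's condition is then trivial on the whole half-line, and on the event $\{I_\infty<m\}$ the process $X$ coincides for all time with an fBm under an equivalent measure. Integrating (C) in time shows that this event is null. No result of [17] is used.

The devices themselves are classical. Stopping at a level of the information comes from the theory of absolute continuity of Liptser and Shiryaev ([9], Chapter 7) and of Kabanov, Liptser and Shiryaev [6]. Integrating over the event where an integral is bounded is the idea behind Jeulin's lemma [5]. Lemma 2, needed only for Theorem 2, is a version of Atkinson's recurrence theorem [2], proved by the range-counting argument of Kesten, Spitzer and Whitman (see [16]).

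Section 2 lists the standard facts we use. Section 3 introduces the estimator and the change of measure. The two theorems are proved in Section 4. Section 5 uses the linear equation to explain why we confine ourselves to continuous observation.

**2. Preliminaries on fBm and its Volterra operator.** The process $B$ is centered Gaussian with covariance

$$R(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).$$

It has stationary increments and is self-similar of index $H$. Its paths are locally Hölder of every order less than $H$, and $\mathbf E\sup_{t\le1}|B_t|<\infty$. There are a deterministic kernel $K(t,s)$, vanishing for $s\ge t$, and a Wiener process $W$ generating the same completed filtration $(\mathcal F_t)$ as $B$, such that

$$(2)\qquad B_t=\int_0^tK(t,s)\,dW_s,\qquad \langle K(t,\cdot),K(s,\cdot)\rangle=R(t,s);$$

see [3, 12]. Here $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(0,\infty)$. For locally square-integrable $q$, put $(K_Hq)(t)=\int_0^tK(t,s)q(s)\,ds$. This function is continuous, by (2) and the Cauchy–Schwarz inequality.

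Set $a=H-\frac12$. Let $D^a$ be the Riemann–Liouville operator: $D^0g=g$, and

$$D^ag(t)=\frac1{\Gamma(-a)}\int_0^t\frac{g(s)\,ds}{(t-s)^{1+a}}\qquad(a<0),$$

$$D^ag(t)=\frac1{\Gamma(1-a)}\left(\frac{g(t)}{t^a}+a\int_0^t\frac{g(t)-g(s)}{(t-s)^{1+a}}\,ds\right)\qquad(a>0).$$

We use the standard inversion formula for $K_H$ ([3, 13]; see [15] for the fractional calculus). There is a constant $c_H>0$ such that, if $f$ is locally Hölder on $[0,\infty)$ of some order greater than $\max(a,0)$, then

$$(3)\qquad q(t)=c_H\,t^aD^a\big[s^{-a}f(s)\big](t)\quad\text{satisfies}\quad (K_Hq)(t)=\int_0^tf(s)\,ds.$$

The formulas for $D^a$ give $q(t)=O(t^{-a})$ on bounded intervals. Since $a<1/2$, the function $q$ is locally square-integrable.

From Itô calculus we need two facts ([14], Chapters VIII and V).

(G) *Girsanov's theorem.* Let $v$ be progressively measurable, with $\int_0^\infty v_s^2\,ds$ bounded by a constant. Then $\exp\big(-\int_0^\infty v_s\,dW_s-\frac12\int_0^\infty v_s^2\,ds\big)$ is the density of a probability measure equivalent to $\mathbf P$ on $\mathcal F_\infty$, under which $W+\int_0^\cdot v_s\,ds$ is a Wiener process on $[0,\infty)$.

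(L) *Law of large numbers.* If $M$ is a continuous local martingale with $\langle M\rangle_\infty=\infty$ a.s., then $M_t/\langle M\rangle_t\to0$ a.s.

**3. The maximum likelihood estimator and a stopped change of measure.** From now on $b$ is Lipschitz; this includes the standing hypothesis of [17] that $b'$ exists and is bounded. Equation (1) is an ordinary differential equation for $X-B$. It has a unique solution, which is adapted and locally Hölder of every order less than $H$.

For any path $x$ with this regularity, let $Q(x)$ be the function $q$ in (3) with $f=b\circ x$, and put $I_t(x)=\int_0^tQ_s(x)^2\,ds$. Thus $Q_t(x)$ depends only on $x|_{[0,t]}$, $I_t(x)<\infty$ for finite $t$, and

$$(4)\qquad (K_HQ(x))(t)=\int_0^tb(x_s)\,ds.$$

Let $Z_t=W_t+\theta\int_0^tQ_s(X)\,ds$. By (1), (2) and (4), $X_t=\int_0^tK(t,s)\,dZ_s$. The estimator of [17], defined as soon as $I_t(X)>0$, is

$$(5)\qquad \theta_t=\frac{\int_0^tQ_s(X)\,dZ_s}{I_t(X)}=\theta+\frac{\int_0^tQ_s(X)\,dW_s}{I_t(X)}.$$

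Everything below rests on the following lemma.

LEMMA 1. *Let $m>0$ and $\tau=\inf\{t:I_t(X)\ge m\}$. There are a probability measure $\tilde{\mathbf P}$, equivalent to $\mathbf P$ on $\mathcal F_\infty$, and a process $\tilde B$ which is an fBm on $[0,\infty)$ under $\tilde{\mathbf P}$, such that $\tilde B_t=X_t$ for $t\le\tau$. In particular, $\tilde B$ and $X$ coincide for all time on the event $\{I_\infty(X)<m\}$.*

PROOF. Put $u_s=Q_s(X)1_{\{s\le\tau\}}$, so that $\int_0^\infty u_s^2\,ds\le m$. By (G) with $v=\theta u$, the process $\tilde W=W+\theta\int_0^\cdot u_s\,ds$ is a Wiener process under an equivalent measure $\tilde{\mathbf P}$. Hence

$$\tilde B_t:=B_t+\theta(K_Hu)(t)=\int_0^tK(t,s)\,d\tilde W_s$$

is an fBm under $\tilde{\mathbf P}$. For $t\le\tau$, (4) gives $(K_Hu)(t)=\int_0^tb(X_s)\,ds$, so $\tilde B_t=X_t$ by (1). $\square$

REMARK 1. The lemma also shows that (5) is the MLE, although the consistency proofs do not need this. Fix $t$ and choose a Borel functional $\Lambda$ on $C[0,t]$ with $\Lambda(B)=\int_0^tQ_s(B)\,dW_s$ a.s. It does not depend on $\theta$. Put $L=\exp(\theta\Lambda-\theta^2I_t/2)$.

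The events $\{I_t(X)<m\}$ and $\{I_t(\tilde B)<m\}$ both equal $\{\tau>t\}$. On this event $(\tilde B,\tilde W)=(X,Z)$ on $[0,t]$. Hence, on it, $\Lambda(X)=\int_0^tQ_s(X)\,dZ_s$ and $d\mathbf P/d\tilde{\mathbf P}|_{\mathcal F_t}=L(\tilde B)$. For Borel $F\ge0$ on $C[0,t]$ it follows that

$$\mathbf E[F(X);\,I_t(X)<m]=\mathbf E[F(B)L(B);\,I_t(B)<m].$$

Letting $m\to\infty$ shows that $L$ is the likelihood. Its maximizer in $\theta$ is $\Lambda(X)/I_t(X)=\theta_t$.

**4. Strong consistency of the estimator.** The martingale in the last term of (5) has bracket $I_t(X)$. By (L), strong consistency therefore follows from

$$(6)\qquad I_\infty(X)=\infty\quad\text{a.s.}$$

4.1. *The theorem of Tudor and Viens.* The hypothesis of [17] concerns the law of $Q_t$ along an fBm.

(C) For some constants $t_0,K_b>0$ and $\gamma<1/(1+H)$,
$$\mathbf P\big[|Q_t(B)|<\varepsilon\sqrt t\,\big]\le K_b\,\varepsilon\,t^{\gamma H}\qquad\text{for all }t\ge t_0,\ \varepsilon>0.$$

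THEOREM 1. *Let $H\in(0,1)$ and $\theta\in\mathbb R$, and let $b$ be Lipschitz and satisfy* (C). *Then $\theta_t\to\theta$ almost surely as $t\to\infty$.*

For $H<1/2$ this is Theorem 2 of [17]. For $H>1/2$ it contains their Theorem 3, which assumes $\gamma=0$.

PROOF OF THEOREM 1. Put $p(t)=\mathbf P[|Q_t(B)|<1]$. Taking $\varepsilon=t^{-1/2}$ in (C) gives $p(t)\le K_bt^{\gamma H-1/2}$ for $t\ge t_0$. Since $\gamma H<H/(1+H)<1/2$, we have $p(t)\to0$.

Fix $m$, let $A=\{I_\infty(X)<m\}$, and take $\tilde{\mathbf P}$ and $\tilde B$ from Lemma 1. On $A$ we have $I_\infty(\tilde B)<m$. By Fubini's theorem,

$$m\ \ge\ \tilde{\mathbf E}\big[1_AI_\infty(\tilde B)\big]\ \ge\ \int_0^\infty\tilde{\mathbf P}\big[A\cap\{|Q_t(\tilde B)|\ge1\}\big]\,dt\ \ge\ \int_0^\infty\big(\tilde{\mathbf P}[A]-p(t)\big)^+dt.$$

The last integrand tends to $\tilde{\mathbf P}[A]$, so $\tilde{\mathbf P}[A]=0$, and hence $\mathbf P[A]=0$. As $m$ is arbitrary, (6) holds. $\square$

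4.2. *Removing condition* (C). In [17], condition (C) is verified for certain classes of drifts, in part by Malliavin calculus. The next result makes any such verification unnecessary for consistency.

THEOREM 2. *Let $H\in(0,1)$ and $\theta\in\mathbb R$, and let $b$ be Lipschitz and not identically zero. Then $\theta_t\to\theta$ almost surely as $t\to\infty$.*

The assumption $b\not\equiv0$ is necessary, since otherwise the law of $X$ does not depend on $\theta$. In place of (C) we use the fact that an fBm path keeps repeating its initial segment approximately.

LEMMA 2. *Fix $r>0$. Almost surely, there are integers $n_i\to\infty$ such that $\sup_{s\le r}|B_{n_i+s}-B_s|\to0$.*

PROOF. Fix $\varepsilon>0$, an integer $N\ge1$ and a Borel set $U\subset C[0,r]$ of diameter less than $\varepsilon$. Write $Y_k=(B_{k+s}-B_k)_{s\le r}$ and

$$E_k=\{Y_k\in U,\text{ and no integer }n\ge k+N\text{ satisfies both }Y_n\in U\text{ and }|B_n-B_k|<\varepsilon\}.$$

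By stationarity of the increments, $\mathbf P[E_k]=\mathbf P[E_0]$. Among $k\in\{N,2N,\dots,jN\}$, those for which $E_k$ occurs have values $B_k$ at mutual distance at least $\varepsilon$. Their number is thus at most $1+2\varepsilon^{-1}\sup_{t\le jN}|B_t|$. Taking expectations and using self-similarity,

$$j\,\mathbf P[E_0]\le1+2\varepsilon^{-1}(jN)^H\,\mathbf E\sup_{t\le1}|B_t|.$$

Since $H<1$, letting $j\to\infty$ gives $\mathbf P[E_0]=0$.

Countably many such sets $U$ cover $C[0,r]$. So, almost surely, some $n\ge N$ satisfies $\|Y_n-Y_0\|_\infty<\varepsilon$ and $|B_n|<\varepsilon$, whence $\sup_{s\le r}|B_{n+s}-B_s|<2\varepsilon$. Apply this with $\varepsilon=1/N$ for every $N$. $\square$

PROOF OF THEOREM 2. By Lemma 1, (6) will follow once we show that $I_\infty(B)=\infty$ almost surely.

*Step 1: finite information makes the drift fade.* Fix $r>0$ and put $k_n=K(n+r,\cdot)-K(n,\cdot)$. By (2), $\|k_n\|=r^H$, and for fixed $j$ and $d=n-j\to\infty$,

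$$\langle k_n,k_j\rangle=\tfrac12\big(|d+r|^{2H}+|d-r|^{2H}-2|d|^{2H}\big)=O(d^{2H-2})\to0.$$

Thus $\langle q,k_n\rangle\to0$ for $q$ in the closed span of the $k_j$, and trivially for $q$ orthogonal to that span. It follows that $k_n\to0$ weakly in $L^2(0,\infty)$. On the event $\{I_\infty(B)<\infty\}$ we have $Q(B)\in L^2(0,\infty)$, so (4) gives

$$(7)\qquad \int_0^rb(B_{n+s})\,ds=\langle Q(B),k_n\rangle\to0.$$

*Step 2: recurrence.* Along the sequence of Lemma 2, the left side of (7) converges to $\int_0^rb(B_s)\,ds$. Hence, almost surely on $\{I_\infty(B)<\infty\}$, this integral vanishes for all rational $r>0$. By continuity, $b(B_s)=0$ for all $s\ge0$.

*Step 3: conclusion.* It remains to recall why $B$ visits every real number. By self-similarity, $\sup_{t\ge0}B_t\in\{0,\infty\}$ a.s. The event that $B_{1/n}>0$ for infinitely many $n$ has probability at least $1/2$, hence probability one by Blumenthal's zero-one law for $W$. So $\sup B=\infty$ and, by symmetry, $\inf B=-\infty$. Since $b\not\equiv0$, Step 2 shows that $\{I_\infty(B)<\infty\}$ is null. $\square$

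**5. The linear case and discretization.** Theorem 4 of [17] asserts that, when $H<1/2$, $b'$ is bounded and (C) holds with $\gamma=0$, the unit-step estimator

$$\bar\theta_n=\frac{\sum_{k=0}^nQ_k(X)(Z_{k+1}-Z_k)}{\sum_{k=0}^nQ_k(X)^2}$$

is also strongly consistent. Its proof uses the infinite-horizon equivalence mentioned in the Introduction. Here the step cannot be repaired, as the explosive linear equation shows.

PROPOSITION 1. *Let $H<1/2$, $b(x)=x$ and $\theta>0$. Then* (C) *holds with $\gamma=0$, the laws of $X$ and $B$ on $C[0,\infty)$ are mutually singular, and $\bar\theta_n\to e^\theta-1\ne\theta$ almost surely.*

PROOF. By scaling, $Q_t(B)/\sqrt t$ has the law of $Q_1(B)$. This variable is centered Gaussian, and it is nondegenerate because it integrates $B$ against a positive weight and $R>0$ on $(0,\infty)^2$. This gives (C) with $\gamma=0$.

Solving (1), we find $X_t=B_t+\theta\int_0^te^{\theta(t-s)}B_s\,ds$. Since $B_t=o(t)$ a.s.,

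$$e^{-\theta t}X_t\to\xi:=\theta\int_0^\infty e^{-\theta s}B_s\,ds.$$

The variable $\xi$ is again a nondegenerate Gaussian, so $\xi\neq0$ a.s. As $e^{-\theta t}B_t\to0$, the two laws are singular.

Finally, $a<0$, and dominated convergence gives

$$e^{-\theta t}Q_t(X)=\frac{c_H}{\Gamma(-a)}\int_0^t\Big(1-\frac vt\Big)^{-a}v^{-1-a}e^{-\theta v}\,\big[e^{-\theta(t-v)}X_{t-v}\big]\,dv\ \longrightarrow\ \eta:=c_H\theta^a\xi\ne0.$$

Therefore $Q_k(X)\sim\eta e^{\theta k}$, while

$$Z_{k+1}-Z_k=W_{k+1}-W_k+\theta\int_k^{k+1}Q_s(X)\,ds\sim\eta e^{\theta k}(e^\theta-1).$$

Summing over $k$ yields the limit of $\bar\theta_n$. $\square$

## REFERENCES

[1] Alonso-Martin, P. R., Boedihardjo, H. and Papavasiliou, A. (2026). Statistical inference for fractional diffusions. arXiv:2604.03722.

[2] Atkinson, G. (1976). Recurrence of co-cycles and random walks. *J. London Math. Soc. (2)* **13** 486–488.

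[3] Decreusefond, L. and Üstünel, A. S. (1999). Stochastic analysis of the fractional Brownian motion. *Potential Anal.* **10** 177–214.

[4] Hu, Y., Nualart, D. and Zhou, H. (2018). Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. arXiv:1803.01032.

[5] Jeulin, T. (1982). Sur la convergence absolue de certaines intégrales. *Séminaire de Probabilités XVI. Lecture Notes in Math.* **920** 248–256. Springer, Berlin.

[6] Kabanov, Yu. M., Liptser, R. S. and Shiryaev, A. N. (1978, 1979). Absolute continuity and singularity of locally absolutely continuous probability distributions, I, II. *Mat. Sb.* **107**, **108**.

[7] Kleptsyna, M. L. and Le Breton, A. (2002). Statistical analysis of the fractional Ornstein–Uhlenbeck type process. *Stat. Inference Stoch. Process.* **5** 229–248.

[8] Kozachenko, Y., Melnikov, A. and Mishura, Y. (2011). On drift parameter estimation in models with fractional Brownian motion. arXiv:1112.2330.

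[9] Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer, Berlin.

[10] Liu, Y., Nualart, E. and Tindel, S. (2019). LAN property for stochastic differential equations with additive fractional noise and continuous time observation. *Stochastic Process. Appl.* **129** 2880–2902.

[11] Mishura, Y. (2013). Standard maximum likelihood drift parameter estimator in the homogeneous diffusion model is always strongly consistent. arXiv:1306.1296.

[12] Norros, I., Valkeila, E. and Virtamo, J. (1999). An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. *Bernoulli* **5** 571–587.

[13] Nualart, D. and Ouknine, Y. (2002). Regularization of differential equations by fractional noise. *Stochastic Process. Appl.* **102** 103–116.

[14] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

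[15] Samko, S. G., Kilbas, A. A. and Marichev, O. I. (1993). *Fractional Integrals and Derivatives*. Gordon and Breach, Yverdon.

[16] Spitzer, F. (1976). *Principles of Random Walk*, 2nd ed. Springer, New York.

[17] Tudor, C. A. and Viens, F. G. (2007). Statistical aspects of the fractional stochastic calculus. *Ann. Statist.* **35** 1183–1212.
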